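\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Stability in multi-user bandits:\\ a pigeonhole approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CSM-MAB algorithm of Avner and Mannor lets users of a radio network learn the quality of its channels and trade them with almost no communication. Their main theorem says that at every sufficiently late time slot the allocation is stable with probability close to one. We give a short proof. Users change channels so rarely that, shortly before any given slot, there is a long stretch in which nobody moves. The allocation held during this stretch is stable, and it lasts until the given slot. As in the original analysis, each user's mean rewards must be distinct. We also take them to be positive, and show that the theorem is false if this condition is deleted.
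\end{abstract}

\section{Introduction}
This paper concerns networks in which independent users share a set of channels of unknown quality. Each user faces a multi-armed bandit problem with her own mean rewards, and two users cannot transmit on one channel at the same time.

\subsection{Learning a stable configuration}
Avner and Mannor \cite{AM15} proposed the Coordinated Stable Marriage Multi-Armed Bandit (CSM-MAB) algorithm for this setting. Users rank the channels by Upper Confidence Bound (UCB) indices, and take turns at random to offer swaps. Theorem~1 of \cite{AM15} states that the probability of a stable configuration at time $t$ tends to one.

\subsection{A shorter route}
We fix $t$ and look only at the preceding $\sqrt t$ slots. Three routine estimates and one lemma about sums of Bernoulli variables describe a typical run. On such a run, stability at time $t$ follows from a deterministic pigeonhole argument. There is no system potential, Markov chain or burn-in time, and we never need the users to rank all channels correctly.

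\subsection{Previous work}
The proof in \cite{AM15} uses a potential function, inspired by \cite{FKPS}, together with three lemmas and a Markov chain. The journal version \cite{AM19} keeps this plan, and Darak and Hanawal \cite{DH} adapt it to another protocol. We know of no other proof. These arguments share a gap. They infer from the elapsed time that every user has sampled every channel often enough to rank it correctly, and hence that a stable configuration is almost never left. The algorithm does not ensure this, as Section~\ref{sec:examples} shows. Our proof avoids that step. It keeps two observations from \cite{AM15}: a user can improve at most $K-1$ times in a row among $K$ channels, and she gets a turn to offer swaps with probability bounded away from zero.

Our count of mistaken moves is the classical UCB argument of Auer, Cesa-Bianchi and Fischer \cite{ACF}. Liu, Ruan, Mania and Jordan \cite{LRMJ} use such counts to bound the number of unstable rounds in a different matching market. A bound of that kind controls most times, whereas the theorem concerns every late time. The difference matters because UCB never stops exploring; Boone \cite{Boone} studies its recurring exploration episodes.

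To handle every time, we use the principle that a strictly convex curve passes close to few lattice points. It goes back to Jarn\'ik \cite{Jarnik}, and the three-point argument in Appendix~\ref{app:ties} is standard in that subject; see \cite{HT} for points near a curve.

\section{Model and formulation}
The model is that of \cite{AM15}.

\subsection{System and users}
There are $N$ users and $K\ge N$ channels, and time is divided into slots. We assume $K\ge2$, since otherwise there is nothing to prove. When user $n$ samples channel $k$ she receives an independent Bernoulli reward with mean $\mu_{n,k}$. As usual, we draw the reward sequence of each pair $(n,k)$ in advance. We write $\hat\mu_{n,k}(s)$ for the average of its first $s$ terms. Hoeffding's inequality \cite{Hoeffding} gives
\begin{equation}\label{eq:hoeffding}
 \PP\bigl[\,|\hat\mu_{n,k}(s)-\mu_{n,k}|>x\,\bigr]\le 2e^{-2sx^2}
 \qquad (s\ge1,\ x>0).
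\end{equation}

\subsection{Stable marriage solution}
A \emph{configuration} assigns a channel $a_n$ to each user $n$. It is \emph{orthogonal} if these channels are distinct.

\begin{definition}\label{def:smc}
A configuration is a Stable Marriage Configuration (SMC) if there are no users $n,n'$ with $\mu_{n,a_n}<\mu_{n,a_{n'}}$ and $\mu_{n',a_{n'}}\le\mu_{n',a_n}$.
\end{definition}

\subsection{Goal}
We want to prove convergence to an orthogonal SMC whenever
\begin{equation}\label{eq:assume}
 \Delta\triangleq\min_n\min_{j\ne k}|\mu_{n,j}-\mu_{n,k}|>0
 \qquad\text{and}\qquad \min_{n,k}\mu_{n,k}>0.
\end{equation}
Neither condition is printed in Theorem~1 of \cite{AM15}. The first is implicit there, since the analysis divides by $\Delta^2$; we do not treat equal means either. The second is a correction: without it the theorem is false, by Proposition~\ref{prop:zero}. Section~\ref{sec:discussion} shows what remains true for zero means.

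\section{The CSM-MAB algorithm}
The users first run the CFL algorithm. Since $K\ge N$, it reaches an orthogonal configuration in finite time with probability one \cite[Theorem~1]{LCBM}. As in the pseudocode of \cite{AM15}, we count slots from the end of this phase. Counting its slots too would only change the threshold $T(\delta)$ below.

Slots are then grouped into \emph{super frames} of length $2K$. The signalling protocol implements the following rules in each super frame.

\begin{description}
\item[Ranking.] In the first slot $u$, user $n$ computes the indices
\[
 I_{n,k}=\hat\mu_{n,k}(s_{n,k})+\sqrt{\frac{2\ln u}{s_{n,k}}},
\]
where $s_{n,k}$ is the number of her earlier samples of channel $k$. An unsampled channel has index $+\infty$. We say that she \emph{wants} $k$ if $I_{n,k}>I_{n,a_n}$.

\item[Moving.] Every user tosses an independent coin that shows heads with probability $1/K$. The coins of users who want no channel are ignored. If exactly one remaining user has heads, she is the \emph{initiator}. She tries the channels she wants in decreasing order of index, and takes the first that is vacant or whose occupant accepts a swap. An occupant accepts if her index for the initiator's channel is higher than for her own, and refuses if it is lower. Equality may be resolved either way. There are no other changes of channel.

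\item[Sampling.] A user samples only the channel she holds, at most once per slot. If there is no initiator, every user samples at least once.
\end{description}

In the pseudocode of \cite{AM15} every user samples in every slot, while in the protocol described there some slots are lost to signalling. The sampling rule covers both versions. We call any change of a user's channel a \emph{move}, so a swap consists of two moves.

\section{Analysis}
We can now state the main result.

\begin{thm}\label{thm:main}
Let the mean rewards satisfy \eqref{eq:assume}, and let all users run CSM-MAB. For every $\delta>0$ there is a $T(\delta)$ such that, in each slot $t>T(\delta)$, the configuration is an orthogonal SMC with probability at least $1-\delta$. More precisely, the probability of failure in slot $t$ is $O\bigl((\ln t)^{-1/12}\bigr)$.
\end{thm}

Implied constants depend only on $N$, $K$ and the means. Orthogonality is immediate: it holds at the start, and both swaps and moves to vacant channels preserve it. It remains to prove stability.

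\subsection{Stability and quiet stretches}
Fix a large $t$ and put
\[
 L\triangleq\ln t,\qquad m\triangleq\lceil L^8\rceil,\qquad
 U_{n,k}(s)\triangleq\hat\mu_{n,k}(s)+\sqrt{2L/s}.
\]
The \emph{window} consists of the super frames whose first slot lies in $[t-\sqrt t,\,t]$. There are $\Theta(\sqrt t)$ of them, and the last contains slot $t$. We show that with high probability:
\begin{enumerate}
 \item The window contains a long stretch without moves.
 \item During this stretch the users' wishes become fixed.
 \item The configuration of this stretch is an SMC and lasts through slot $t$.
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:main}}
The first lemma collects the routine estimates.

\begin{lem}\label{lem:routine}
With probability $1-O(1/L)$, all of the following hold.
\begin{enumerate}
\item[(a)] $|\hat\mu_{n,k}(s)-\mu_{n,k}|\le\sqrt{L/s}$ for all $n,k$ and $1\le s\le t$.
\item[(b)] Each of the $2^N$ outcomes of the coins occurs in every $m$ consecutive super frames of the window.
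\item[(c)] At most $L^2$ moves in the window take a user $n$ to a channel $k$ with $s_{n,k}\le 9L/\Delta^2$.
\end{enumerate}
\end{lem}

The second says that the index of a channel is never very close to the mean of a better one. It concerns only the reward sequences.

\begin{lem}\label{lem:ties}
With probability $1-O(L^{-1/12})$, we have $|U_{n,k}(s)-\mu_{n,j}|>L^{-3}$ for all $s\ge1$ and all $n,j,k$ with $\mu_{n,k}<\mu_{n,j}$.
\end{lem}

Both are proved in the appendix. Assume that their conclusions hold; the rest of the argument is deterministic. In the window $L\le2\ln u\le2L$, so (a) gives
\begin{equation}\label{eq:sandwich}
 \mu_{n,k}\le I_{n,k}\le\mu_{n,k}+3\sqrt{L/s_{n,k}}.
\end{equation}

\paragraph{Step 1: a quiet stretch.}
Suppose that in the window user $n$ moves from channel $j$ to a channel $k$ of smaller mean. Then
\[
 \mu_{n,k}+\Delta\le\mu_{n,j}\le I_{n,j}\le I_{n,k}\le\mu_{n,k}+3\sqrt{L/s_{n,k}},
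\]
so $s_{n,k}\le9L/\Delta^2$. By (c), there are at most $L^2$ such moves. No user can move to a better channel $K$ times in a row, so the window contains $O(L^2)$ moves in all. Since $L^2(m^2+m)=o(\sqrt t)$, it contains a stretch of $m^2+m$ consecutive super frames without a move. Let $(a_n)$ be the configuration in this stretch.

\paragraph{Step 2: fixed wishes.}
By (b), the first $m^2$ super frames of the stretch include $m$ in which all coins show tails. After them, every user $n$ has at least $m$ samples of $a_n$. Call the subsequent super frames of the window \emph{late}, up to and including the first one with a move, if there is one.

In a late super frame, \eqref{eq:sandwich} gives $I_{n,a_n}=\mu_{n,a_n}+O(L^{-7/2})$. For $k\ne a_n$, the count $s=s_{n,k}$ is the same in all late super frames. If $s=0$, user $n$ wants $k$ in all of them. Otherwise $I_{n,k}=U_{n,k}(s)+O(t^{-1/2})$, because $\ln u=L+O(t^{-1/2})$ in the window. Hence
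\[
 I_{n,k}-I_{n,a_n}=\bigl[U_{n,k}(s)-\mu_{n,a_n}\bigr]+o(L^{-3}).
\]
The bracket is the same in all late super frames. If $\mu_{n,k}>\mu_{n,a_n}$, it is at least $\Delta$ by (a). If $\mu_{n,k}<\mu_{n,a_n}$, its absolute value exceeds $L^{-3}$ by Lemma~\ref{lem:ties}. Thus $I_{n,k}-I_{n,a_n}$ is nonzero and keeps its sign. Each user therefore wants the same channels in all late super frames, and these include every channel with a higher mean than her own.

\paragraph{Step 3: stability.}
Call a user \emph{mobile} if, in the late super frames, she wants a channel that is vacant or whose occupant wants hers. By (b), each user is the only one with heads in one of the last $m$ super frames of the stretch. A mobile user would have moved then, so nobody is mobile.

This has two consequences. First, no late super frame contains a move, so $(a_n)$ is still the configuration in slot $t$. Second, $(a_n)$ is an SMC. Indeed, since $\Delta>0$, two users violating Definition~\ref{def:smc} would both gain strictly from a swap. By Step~2 they would want each other's channels, and so be mobile. \qed

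\section{Examples}\label{sec:examples}
Two examples with $N=K=2$ mark the limits of the theorem. In both, channel $n$ is strictly better for user $n$ than the other channel. The \emph{straight} configuration $a_n=n$ is then an SMC, and the \emph{crossed} one is not. When both users want to swap, they do so with probability $1/2$.

\begin{prop}\label{prop:forever}
In any such system the configuration is almost surely crossed infinitely often. Hence $\sum_t\PP[\text{crossed in slot }t]=\infty$.
\end{prop}

\begin{proof}
Almost surely, each outcome of the coins has positive frequency. Suppose that on such a run the configuration is eventually always straight. Then each user's index for her own channel stays bounded, while her other index tends to infinity. Both users eventually want to swap, and they do so the next time exactly one coin shows heads, a contradiction. The sum diverges by the Borel--Cantelli lemma.
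\end{proof}

In particular, the failure probability cannot decay exponentially. The value of $T(\delta)$ computed at the end of the proof in \cite{AM15} is logarithmic in $1/\delta$, so it is not valid. That value is not part of the theorem in \cite{AM15}, although a logarithmic bound is part of the statement in \cite{AM19}.

\begin{prop}\label{prop:zero}
Let $\mu_{1,1}=\mu_{2,2}=1$ and $\mu_{1,2}=\mu_{2,1}=0$. Let both users sample in every slot, as in the pseudocode of \cite{AM15}. Then
\[
 \limsup_{t\to\infty}\PP[\text{crossed in slot }t]\ge 1/48.
\]
\end{prop}

\begin{proof}
Let $x(u)$ be the number of crossed slots before slot $u$. In a super frame beginning at $u$, both users give their bad and good channels the indices
\[
 \sqrt{\frac{2\ln u}{x(u)}}\qquad\text{and}\qquad 1+\sqrt{\frac{2\ln u}{u-1-x(u)}}.
\]
Let $T$ be large and the first slot of a super frame. Consider the first super frame before $T$ that begins with $x>2\ln T$, if there is one. From then until $T$, both users rank their good channels first. So with probability at least $1/2$, this super frame ends straight and the configuration stays straight until $T$. Super frames have four slots, so $\PP[x(T)\le2\ln T+8]\ge1/2$.

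Split this event into at most twelve cases, according to the state on entering slot $T$:
\begin{itemize}
\item The configuration is crossed.
\item It is straight and $x(T)<2\ln T-1$. The bad index exceeds $1+1/(4\ln T)$, and the good index is $1+O(\sqrt{\ln T/T})$. Both users want to swap at once.
\item It is straight and $x(T)$ equals a given one of the at most ten integers in $[2\ln T-1,\,2\ln T+8]$. The indices evolve deterministically until both users want to swap. This happens eventually, as the bad index tends to infinity.
\end{itemize}
One case has probability at least $1/24$. In each case there is a deterministic super frame, beginning at $T$ or later, that is entered crossed with conditional probability at least $1/2$.
\end{proof}

\section{Discussion}\label{sec:discussion}
We derived the convergence of CSM-MAB from the scarcity of moves. Step~3 gives slightly more than Definition~\ref{def:smc} asks for: no user would gain by taking a vacant channel.

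Positivity of the means is used only in Lemma~\ref{lem:ties}. If $\mu_{n,k}=0$, then $U_{n,k}(s)=\sqrt{2L/s}$ is deterministic. The inequality of that lemma then holds unless $\ln t$ is within $O(L^{-2})$ of a multiple of $\mu_{n,j}^2/2$. So, assuming only $\Delta>0$, the same proof gives Theorem~\ref{thm:main} for all $t$ outside a deterministic set of density zero. We have not tried to optimize the exponent $1/12$.

\appendix

\section{Proof of Lemma \ref{lem:routine}}
(a) By \eqref{eq:hoeffding} and a union bound, this fails with probability at most $2NKte^{-2L}=2NK/t$.

\medskip\noindent
(b) Each outcome has probability at least $p\triangleq K^{-N}$, independently in each super frame. So this fails with probability at most $2^Nt(1-p)^m=O(1/t)$.

\medskip\noindent
(c) Fix $n,k$, and let $M$ count the moves in question for this pair. After each of them, whatever the past, all coins show tails in the next super frame with probability at least $p$. User $n$ then samples $k$. This can follow at most $9L/\Delta^2+1$ of the counted moves, since it increases $s_{n,k}$ each time. Hence $p\,\mathbb{E}M\le9L/\Delta^2+1$. Summing over $n,k$ and applying Markov's inequality shows that (c) fails with probability $O(1/L)$. \qed

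\section{Proof of Lemma \ref{lem:ties}}\label{app:ties}
It suffices to treat one triple $n,j,k$. Write $\mu=\mu_{n,k}$ and $b=\mu_{n,j}$, so that $0<\mu<b\le1$. Let $S_s=s\hat\mu_{n,k}(s)$, a binomial variable, and let $f(x)=bx-\sqrt{2Lx}$. Call $s$ a \emph{near tie} if $|U_{n,k}(s)-b|\le L^{-3}$, or equivalently
\begin{equation}\label{eq:near}
 |S_s-f(s)|\le sL^{-3}.
\end{equation}

We first locate the near ties. Each has $\sqrt{2L/s}\le2$, so $s\ge L/2$. By \eqref{eq:hoeffding}, outside an event of probability at most $\sum_{s\ge L/2}2e^{-2s^{1/3}}=O(1/L)$, we have $|S_s/s-\mu|\le s^{-1/3}$ for all $s\ge L/2$. A near tie then satisfies $\sqrt{2L/s}=b-\mu+O(L^{-1/3})$. It therefore lies in a deterministic interval $J$ of length $O(L^{2/3})$ around $2L/(b-\mu)^2$. Since $S_s$ is an integer, it also lies in the deterministic set
\[
 A\triangleq\{s\in J\cap\mathbb Z:\ \operatorname{dist}(f(s),\mathbb Z)\le sL^{-3}\}.
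\]

Next we show that $A$ is sparse. On $J$ we have $f''(x)=\sqrt{2L}/(4x^{3/2})=\Theta(1/L)$. Suppose that $x<y<z$ lie in $A$ and $z-x\le L^{1/4}$. By the mean value theorem for divided differences, there is a $\xi\in(x,z)$ with
\begin{align*}
 D&\triangleq(z-y)f(x)-(z-x)f(y)+(y-x)f(z)\\
  &=\tfrac12f''(\xi)\,(y-x)(z-y)(z-x).
\end{align*}
The first line shows that $D$ is within $O(L^{1/4}L^{-2})=o(1/L)$ of an integer. The second shows that $c/L\le D\le O(L^{-1/4})$ for a constant $c>0$. For large $L$ these are incompatible. So every interval of length $L^{1/4}$ contains at most two points of $A$, and $|A|=O(L^{2/3-1/4})=O(L^{5/12})$.

Finally, for each $s\in A$ at most one value of $S_s$ satisfies \eqref{eq:near}. Since $0<\mu<1$, Stirling's formula gives $\max_i\PP[S_s=i]=O(s^{-1/2})=O(L^{-1/2})$. The probability that a near tie exists is thus
\[
 O(1/L)+O(L^{5/12}L^{-1/2})=O(L^{-1/12}).
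\]
This proves the lemma. \qed

\end{document}
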